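# Nonparametric empirical Bayes estimation of a large Wishart matrix parameter under a log-concave prior

Claude

*Autonomous unpublished manuscript*

**Abstract**

Let $X_1,\dots,X_{n+1}$ be independent $k\times k$ Wishart matrices with $r$ degrees of freedom, whose unobserved scale matrices are drawn from one unknown prior. The last scale matrix is to be estimated under squared Frobenius loss, with $k\to\infty$ and $r$ of the same order as $k$. We assume that the precision matrix has a log-concave law and that its eigenvalues lie in a fixed compact interval of $(0,\infty)$. No invariance, sparsity or parametric form is assumed.

We prove that the Bayes risk can be attained to within $o(k)$, uniformly over these priors, if and only if $\log n/\log k\to\infty$. For each fixed $\varepsilon>0$, polynomially many past matrices give regret at most $\varepsilon k$. Without log-concavity, $\exp(ck^2)$ matrices are needed. Even with it, $\exp(k^{1/5})$ matrices do not suffice to estimate the marginal law in total variation. The results concern sample size; no efficient algorithm is claimed.

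## 1 Introduction

Let $z_1,\dots,z_r$ be independent $N_k(0,\Sigma)$ vectors. Then $X=\sum_j z_jz_j^\top$ has a Wishart distribution. As a function of the precision matrix $\Theta=\Sigma^{-1}$, its likelihood is proportional to
$$
q_r(X/\Theta)=(\det\Theta)^{r/2}\exp\{-\tfrac12\langle\Theta,X\rangle\}.\tag{1.1}
$$
We regard the symmetric $k\times k$ matrices as a Euclidean space of dimension $K=k(k+1)/2$, with $\langle A,B\rangle=\operatorname{tr}(AB)$. Euclidean norms are written $\|\cdot\|$, and the operator norm is $\|\cdot\|_{op}$.

In the empirical Bayes (EB) problem of Robbins (1956), the pairs $(X_i,\Theta_i)$, $i\le n+1$, are independent, and the $\Theta_i$ have a common unknown law $G$. Only the $X_i$ are seen. One wants to estimate $\Sigma_{n+1}$ nearly as well as if $G$ were known.

Pensky (1995) treated this problem with no parametric model for $G$. She estimated the numerator and denominator of the Bayes rule separately, and obtained pointwise rates arbitrarily close to $n^{-1}$ for fixed $k$. She also noted the difficulty of working in dimension $K$. Haff, Kim, Koo & Richards (2011) estimated the mixing density, again for fixed $k$.

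For normal means, the standard nonparametric theory bounds the regret through the error in estimating the marginal density. See Jiang & Zhang (2009), Saha & Guntuboyina (2020), Soloff, Guntuboyina & Sen (2021) and Chen & Wu (2026). The general multivariate bounds of this kind are informative only when $n$ is at least exponential in the dimension. Log-concave density estimation has a similar curse of dimension (Kim & Samworth (2016)).

Work on large covariance matrices takes another route. It uses a parametric prior, as in Haff (1980), or competes only with orthogonally equivariant rules, as in Ledoit & Wolf (2012), Lin & Pan (2024) and Yekutieli, Xiang, Wallin & Bogdan (2026). Equivariant rules cannot use what the prior says about the eigenvectors. We ask how many past matrices are needed to compete with the unrestricted Bayes rule when $k$ is large.

Under squared loss, the Bayes estimator based on $s$ vectors is
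$$
S_G^{(s)}(X)=\frac{\int\Theta^{-1}q_s(X/\Theta)\,G(d\Theta)}{\int q_s(X/\Theta)\,G(d\Theta)},\qquad S_G=S_G^{(r)}.\tag{1.2}
$$
The *regret* of an EB estimator $S_n=S_n(X_1,\dots,X_{n+1})$ is its risk minus the Bayes risk. It equals $E_G\|S_n-S_G(X_{n+1})\|^2$, which is Pensky's pointwise risk averaged over $X_{n+1}$. For a class $\mathcal F$ of priors, put
$$
\Delta_n(\mathcal F)=\inf_{S_n}\sup_{G\in\mathcal F}E_G\|S_n-S_G(X_{n+1})\|^2.\tag{1.3}
$$

Fix $0<a<b$ and $\gamma\ge1$. Throughout the paper we assume that
$$
k/\gamma\le r\le\gamma k,\qquad G(\mathcal B)=1,\quad\text{where }\mathcal B=\{\Theta:aI\preceq\Theta\preceq bI\}.\tag{1.4}
$$
The singular case $r<k$ is allowed. Under (1.4) the unbiased estimator $X/r$ has risk of order $k$, so asymptotic optimality means regret $o(k)$.

Let $\mathcal G_1$ be the class of all log-concave laws on $\mathcal B$, including those carried by an affine subspace. It contains the uniform law on every convex subset of $\mathcal B$. It also contains the restrictions to $\mathcal B$ of graphical lasso priors, and of conjugate Wishart priors with at least $k+1$ degrees of freedom and any scale matrix. Let $\mathcal G_M$ consist of the mixtures of at most $M$ members of $\mathcal G_1$.

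Our main result is that, for large $k$, $k\le n\le\exp(k^{1/5})$ and $1\le M\le\sqrt n$,
$$
c\left(\frac{\log k}{\log n}\right)^{8}\le\frac{\Delta_n(\mathcal G_M)}{k}\le C\left(\frac{\log k}{\log n}\right)^{1/9}.\tag{1.5}
$$
The exponents do not match, but (1.5) determines exactly when asymptotic optimality is possible. The upper bound does not come from estimating the marginal law. We show that this law cannot be estimated consistently in total variation anywhere in the same range of $n$.

Section 2 reduces $\mathcal G_1$ to a finite family of priors. Its main input is the estimate of Guan (2024), which Klartag & Lehec (2025) used to settle Bourgain's slicing problem. Section 3 constructs the EB estimator and states the upper and lower bounds. Section 4 discusses computation, and Section 5 gives the proofs.

The positive constants $c,C,k_0$ depend only on $a,b,\gamma$, and we always take $k\ge k_0$.

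## 2 Approximation of the prior

We write $D(\cdot\|\cdot)$ for Kullback–Leibler divergence and $W_2$ for quadratic Wasserstein distance. In both, a random vector stands for its law. The letter $\zeta$ denotes an independent standard Gaussian vector in the space at hand. We use two known results.

First, call a law $\nu$ *$\kappa$-strongly log-concave* if it is $e^{-\kappa\|x\|^2/2}$ times a log-concave measure. Then, for every law $\mu$, every 1-Lipschitz $f$ and every real $t$,
$$
W_2^2(\mu,\nu)\le\frac2\kappa D(\mu\|\nu),\qquad E_\nu e^{t(f-E_\nu f)}\le e^{t^2/(2\kappa)},\qquad\operatorname{Var}_\nu f\le\frac1\kappa.\tag{2.1}
$$
See Talagrand (1996) for the Gaussian case and Bobkov & Ledoux (2000) for the general case.

Second, let $\xi\in\mathbb R^d$ be bounded, log-concave and *isotropic*, that is, with mean zero and identity covariance. Put $A_t=\operatorname{Cov}(\xi\mid\sqrt t\,\xi+\zeta)$. Guan (2024) proved that
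$$
E\operatorname{tr}(A_t^2)\le Cd\qquad\text{for all }t>0,\tag{2.2}
$$
with an absolute constant; see also Klartag & Lehec (2025). The standard identity $\frac d{dt}E\operatorname{tr}A_t=-E\operatorname{tr}(A_t^2)$ then gives
$$
E\operatorname{tr}A_t\ge d(1-Ct).\tag{2.3}
$$

The first lemma says that such a vector is nearly a polynomial image of a Gaussian vector, with a degree that does not depend on the dimension. The constants in Lemmas 1 and 2 are absolute.

**Lemma 1.** *Let $\xi\in\mathbb R^d$ be bounded, isotropic and log-concave. For every integer $m\ge1$ there is a polynomial map $P:\mathbb R^d\to\mathbb R^d$ of degree at most $m$ such that*
$$
W_2^2(\xi,P(\zeta))\le Cd/\sqrt m.
$$

The proof combines (2.3) with the heat-flow transport of Kim & Milman (2012), in the form used by Klartag & Putterman (2023). Related Gaussian representations of log-concave laws appear in Mikulincer & Shenfeld (2024). Low-degree approximation was used to bound the entropy of Lipschitz functions by Bizeul & Klartag (2025).

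Our priors need not be isotropic. The next lemma removes that condition, at the price of a slight smoothing.

**Lemma 2.** *Let $K\ge2$, $m\ge1$ and $\varepsilon=m^{-1/8}$. There is a finite set $\mathcal N$ of log-concave laws on $\mathbb R^K$, with positive densities and $\log|\mathcal N|\le K^{Cm}$, such that every bounded log-concave vector $x$ with $E\|x\|^2\le K$ satisfies*
$$
\min_{\nu\in\mathcal N}D(x+\varepsilon\zeta\,\|\,\nu)\le CK\varepsilon\log(e/\varepsilon).
$$

To pass from priors to estimators, we use the larger set
$$
\mathcal B^+=\{\Theta:(a/2)I\preceq\Theta\preceq2bI\}.
$$
Let $R_s(H,G)=E_G\|S_H^{(s)}(X)-\Sigma\|^2$, where $X$ is formed from $s$ vectors. This is the risk under $G$ of the Bayes rule for $H$.

**Lemma 3.** *Let $H,G,G'$ be priors on $\mathcal B^+$, with $H$ log-concave, and let $s\in\{r-2,r\}$. Then*
$$
R_s(H,G)-R_s(G,G)\le Cr^{-1}D(G\|H),\tag{2.4}
$$
$$
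|R_s(H,G)-R_s(H,G')|\le C\sqrt k\,W_2(G,G'),\tag{2.5}
$$
$$
R_{r-2}(H,H)\le R_r(H,H)+C\sqrt k.\tag{2.6}
$$

Lemmas 2 and 3 give the required finite family.

**Theorem 1.** *Assume (1.4). For every $m\ge1$ there is a set $\mathcal H_m$ of log-concave priors on $\mathcal B^+$, with $\log|\mathcal H_m|\le k^{C_0m}$, such that for all $G\in\mathcal G_1$,*
$$
\min_{H\in\mathcal H_m}R_{r-2}(H,G)\le R_r(G,G)+Ckm^{-1/9}+C\sqrt k.\tag{2.7}
$$
*Here $C_0$ is a constant, and $\mathcal H_1$ has one element.*

## 3 EB estimation of $\Sigma$

We may work as though the vectors $z_{i1},\dots,z_{ir}$ behind each $X_i$ were observed. Their conditional law given $X_i$ does not involve $\Theta_i$, so they can be simulated. Averaging over the simulation gives a function of the $X_i$ whose risk is no larger.

Assume that
$$
k\le n\le\exp(k^{1/5}),\qquad\text{and put }\rho=\frac{\log k}{\log n}.\tag{3.1}
$$
Let $M=\lfloor\sqrt n\rfloor$ and $m=\max\{1,\lfloor1/(4C_0\rho)\rfloor\}$. Then $\log|\mathcal H_m|\le n^{1/4}$.

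Each list $(H_1,\dots,H_M)\in\mathcal H_m^M$ defines a rule $T(z_1,\dots,z_{r-1})$. It computes the $M$ matrices $S_{H_j}^{(r-2)}$ from the first $r-2$ vectors and returns the one nearest to $z_{r-1}z_{r-1}^\top$. Let $\mathcal T$ be the set of these rules. We choose among them with the last vector of each past unit:
$$
\widehat T=\arg\min_{T\in\mathcal T}\sum_{i=1}^n\|T(z_{i1},\dots,z_{i,r-1})-z_{ir}z_{ir}^\top\|^2,\qquad S_n=\widehat T(z_{n+1,1},\dots,z_{n+1,r-1}).\tag{3.2}
$$
The use of a held-out replicate in EB estimation goes back to Johns (1957).

**Theorem 2.** *Under (1.4) and (3.1), the estimator (3.2) has regret at most $Ck\rho^{1/9}$ for every $G\in\mathcal G_{\lfloor\sqrt n\rfloor}$.*

The next theorem gives two lower bounds. Let $P_G$ be the marginal law of $X$, and let $\mathrm{TV}(P,Q)=\sup_A|P(A)-Q(A)|$.

**Theorem 3.** *Under (1.4) and (3.1),*
$$
\Delta_n(\mathcal G_1)\ge ck\rho^8.\tag{3.3}
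$$
*Moreover, every estimator $\widehat P$ of the marginal law based on $X_1,\dots,X_n$ satisfies*
$$
\sup_{G\in\mathcal G_1}E_G\,\mathrm{TV}(\widehat P,P_G)\ge2/5.\tag{3.4}
$$

Theorems 2 and 3 prove (1.5). Since $\Delta_n$ is nonincreasing in $n$, they also settle asymptotic optimality for every sequence $n=n(k)$.

**Corollary.** *Let $k\to\infty$ under (1.4). Then*
$$
\Delta_n(\mathcal G_1)=o(k)\quad\Longleftrightarrow\quad\frac{\log n}{\log k}\to\infty.
$$
*For each sufficiently small fixed $\varepsilon>0$ and all large $k$, the least $n$ with $\Delta_n(\mathcal G_1)\le\varepsilon k$ lies between $k^{c\varepsilon^{-1/8}}$ and $k^{C\varepsilon^{-9}}$.*

For example, take $n=\lfloor k^{\log\log k}\rfloor$. The Bayes risk is then attained to within $o(k)$, while by (3.4) no estimator of the marginal law is uniformly consistent in total variation.

The bounds on the spectrum alone do not give such a result.

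**Theorem 4.** *Assume (1.4), and let $\mathcal G_{\rm all}$ be the class of all priors on $\mathcal B$. If $1\le n\le\exp(ck^2)$, then $\Delta_n(\mathcal G_{\rm all})\ge ck$.*

## 4 Computational aspects

The family $\mathcal H_m$ depends on $k,m,a,b$ and not on the data. Once a list has been selected, evaluating (3.2) requires $M$ expectations under strongly log-concave laws.

The expensive step is the selection. The family $\mathcal H_m$ comes from a covering argument, and (3.2) searches through as many as $\exp(n^{3/4})$ lists. We do not know whether regret $\varepsilon k$ can be reached in time polynomial in $k$ for each fixed $\varepsilon$. The correct exponent in (1.5) is also open.

## 5 Proofs

We write $\mathsf h$ for differential entropy and $\mathsf I$ for mutual information. We shall twice use the standard bound for a standard Gaussian element $\zeta$ of the space of symmetric $l\times l$ matrices:
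$$
\Pr\{\|\zeta\|_{op}>2\sqrt l\}\le2e^{-l/6}.\tag{5.1}
$$

**Proof of Lemma 1.** Put $t=m^{-1/2}\le1$. The vector $\sqrt t\,\xi+\zeta$ has covariance $(1+t)I$. By the formula of Guo, Shamai & Verdú (2005),
$$
\mathsf I(\xi;\sqrt t\,\xi+\zeta)=\frac12\int_0^tE\operatorname{tr}A_u\,du.
$$
Hence (2.3) gives
$$
D\big(\sqrt t\,\xi+\zeta\,\big\|\,\sqrt{1+t}\,\zeta\big)=\frac d2\log(1+t)-\frac12\int_0^tE\operatorname{tr}A_u\,du\le Cdt^2.
$$
Apply (2.1) and divide both vectors by $\sqrt t$. This yields
$$
W_2^2\big(\xi+t^{-1/2}\zeta,\ \sqrt{1+1/t}\,\zeta\big)\le Cdt.\tag{5.2}
$$

Let $f_s$ be the density of $\xi+\sqrt s\,\zeta$. It is log-concave and is a Gaussian convolution, so
$$
-s^{-1}I\preceq\nabla^2\log f_s\preceq0.
$$
The heat equation can be written as $\partial_sf_s=\frac12\operatorname{div}(f_s\nabla\log f_s)$. Therefore the flow $dy/ds=-\frac12\nabla\log f_s(y)$ transports the densities $f_s$ into one another. Its vector field is globally Lipschitz for $t\le s\le1/t$.

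Run this flow backward from $s=1/t$ to $s=t$. In that direction the velocity is the gradient of a concave function, so distances do not increase. We obtain a 1-Lipschitz map $\Psi$ that carries $f_{1/t}$ to $f_t$. Put $F(y)=\Psi(\sqrt{1+1/t}\,y)$. By (5.2) and $W_2^2(\xi,\xi+\sqrt t\,\zeta)\le dt$,
$$
W_2^2(\xi,F(\zeta))\le Cdt.
$$

Expand $F=\sum_{j\ge0}F_j$ into Hermite components, and let $P=\sum_{j\le m}F_j$. The Lipschitz bound on $F$ gives
$$
\sum_jjE\|F_j(\zeta)\|^2=E\|\nabla F(\zeta)\|^2\le(1+1/t)d.
$$
Thus $E\|F(\zeta)-P(\zeta)\|^2\le2d/(tm)=2d/\sqrt m$. The triangle inequality completes the proof. ∎

**Proof of Lemma 2.** For each rank, fix a $K^{-1/2}$-net, in operator norm, of the orthogonal projections of that rank. The union of these nets has logarithmic size at most $CK^2\log K$.

The matrix $Exx^\top$ has trace at most $K$, so at most $\varepsilon K$ of its eigenvalues exceed $1/\varepsilon$. Approximate the corresponding spectral projection by a net element $\Pi$ of the same rank $d_0\le\varepsilon K$. Write $x'=\Pi x$ and $x''=(I-\Pi)x$. For every unit vector $u$,
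$$
\big(E\langle u,x''\rangle^2\big)^{1/2}\le\varepsilon^{-1/2}+K^{-1/2}K^{1/2}\le2\varepsilon^{-1/2}.
$$
Thus $x''=Ex''+L\xi$, where $\|L\|_{op}^2\le4/\varepsilon$ and $\xi$ is bounded, isotropic and log-concave in dimension at most $K$. By Lemma 1 there is a polynomial map $P:\mathbb R^K\to\mathbb R^K$ of degree at most $m$ with
$$
W_2^2(x'',P(\zeta))\le\frac{CK}{\varepsilon\sqrt m}=C\varepsilon^3K.
$$
In particular, $E\|P(\zeta)\|^2\le CK$.

These polynomial maps lie in a ball of radius $C\sqrt K$ in a Gaussian $L^2$ space of dimension at most $K(K+1)^m$. The ball has an $\varepsilon^{3/2}\sqrt K$-net of logarithmic size at most $K(K+1)^m\log(Cm)$.

For each $\Pi$, group the possible laws of $x''$ by the net point nearest to their polynomial. Choose one representative $\pi$ from each nonempty group. Each representative is log-concave, and each $x''$ has a representative with
$$
W_2^2(x'',\pi)\le C\varepsilon^3K.
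$$
Let $\mathcal N$ consist of the laws
$$
\nu=N(0,\varepsilon^{-1}I)\otimes\big(\pi*N(0,\varepsilon^2I)\big),
$$
where the two factors live on the range and the kernel of $\Pi$. They are log-concave with positive densities, and $\log|\mathcal N|\le K^{Cm}$.

Split $y=x+\varepsilon\zeta$ into $(y',y'')$ in the same way. The chain rule gives
$$
D(y\|\nu)=D\big(y''\,\|\,\pi*N(0,\varepsilon^2I)\big)-\mathsf h(y'\mid y'')+\frac{d_0}2\log\frac{2\pi}\varepsilon+\frac\varepsilon2E\|y'\|^2,
$$
where $2\pi$ has its usual numerical meaning. By convexity of $D$, the first term is at most $W_2^2(x'',\pi)/(2\varepsilon^2)\le C\varepsilon K$. Conditioning also on $x$ shows that $\mathsf h(y'\mid y'')\ge\frac{d_0}2\log(2\pi e\varepsilon^2)$. Finally, $E\|y'\|^2\le2K$. Since $d_0\le\varepsilon K$, the sum is at most $CK\varepsilon\log(e/\varepsilon)$. ∎

**Proof of Lemma 3.** On $\mathcal B^+$, the Hessian of $-\frac s2\log\det\Theta$ is at least $s/(8b^2)$ times the identity. So for every symmetric $X$, the posterior under $H$ is $cr$-strongly log-concave. The maps $\Theta\mapsto\Theta^{-1}$ and $\Theta\mapsto\Theta^{-1/2}$ are $C$-Lipschitz on $\mathcal B^+$.

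Write $G_X,H_X$ for the two posteriors. By (2.1),
$$
\|S_G^{(s)}(X)-S_H^{(s)}(X)\|^2\le CW_2^2(G_X,H_X)\le Cr^{-1}D(G_X\|H_X).
$$
The expectation of the left side under $G$ is the left side of (2.4). The chain rule gives $E_GD(G_X\|H_X)\le D(G\|H)$. This proves (2.4).

The derivative of $\langle S_H^{(s)}(X),A\rangle$ in a direction $B$ equals
$$
-\tfrac12\operatorname{Cov}_{H_X}\big(\langle\Sigma,A\rangle,\langle\Theta,B\rangle\big).
$$
The variance bound in (2.1) therefore gives
$$
\|S_H^{(s)}(X)-S_H^{(s)}(X')\|\le Cr^{-1}\|X-X'\|.\tag{5.3}
$$

Couple $\Theta\sim G$ and $\Theta'\sim G'$ optimally. With an independent standard Wishart matrix $X_0$, put $X=\Theta^{-1/2}X_0\Theta^{-1/2}$, and define $X'$ in the same way from $\Theta'$. Then
$$
\|X-X'\|\le C\|X_0\|_{op}\|\Theta-\Theta'\|,\qquad E\|X_0\|_{op}\le Cr.
$$
By (5.3), the errors $S_H^{(s)}(X)-\Sigma$ and $S_H^{(s)}(X')-\Sigma'$ differ by at most $CW_2(G,G')$ in mean norm. Each has norm at most $C\sqrt k$. This proves (2.5).

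For (2.6), apply the function $S_H^{(r)}$ to the matrix formed from only $r-2$ vectors. Its argument changes by at most $\|z_{r-1}\|^2+\|z_r\|^2$, which has mean at most $Ck$. By (5.3), its value changes by at most $C$ in mean norm, so its risk changes by at most $C\sqrt k$. The Bayes rule for $r-2$ vectors does at least as well. ∎

**Proof of Theorem 1.** Let $\varepsilon=m^{-1/8}$. If $\varepsilon>a/(6b)$, then $m$ is bounded and any single point mass on $\mathcal B$ satisfies (2.7). Assume that $\varepsilon\le a/(6b)$.

The vector $x=b^{-1}\sqrt{K/k}\,\Theta$ satisfies $\|x\|^2\le K$. Take the family of Lemma 2, return it to the scale of $\Theta$, and condition each member on $\mathcal B^+$. This defines $\mathcal H_m$.

Fix $G\in\mathcal G_1$. Let $\mu$ be the law of $\Theta+\varepsilon b\sqrt{k/K}\,\zeta$, and let $\widetilde G$ be the law of the same matrix conditioned on $\|\zeta\|_{op}\le2\sqrt k$. By (5.1), this event has probability at least $1/2$. On it, the added noise has operator norm at most $3\varepsilon b\le a/2$. Hence $\widetilde G$ is carried by $\mathcal B^+$, and
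$$
W_2(G,\widetilde G)\le C\varepsilon\sqrt k.
$$

If $\mu=w\mu_1+(1-w)\mu_2$, then $wD(\mu_1\|\nu)\le D(\mu\|\nu)+\log2$ for every $\nu$. Also, conditioning $\nu$ on $\mathcal B^+$ can only decrease $D(\widetilde G\|\nu)$. Lemma 2 therefore supplies $H\in\mathcal H_m$ with
$$
D(\widetilde G\|H)\le CK\varepsilon\log(e/\varepsilon)+2\log2.
$$

Take $s=r-2$, and put $\delta=k\varepsilon\log(e/\varepsilon)+1$. We apply (2.5), then (2.4), then the optimality of the Bayes rule, and then (2.5) for the log-concave prior $G$:
$$
\begin{aligned}
R_s(H,G)&\le R_s(H,\widetilde G)+C\delta\le R_s(\widetilde G,\widetilde G)+C\delta\\
&\le R_s(G,\widetilde G)+C\delta\le R_s(G,G)+C\delta.
\end{aligned}
$$
Now use (2.6) and $\varepsilon\log(e/\varepsilon)\le Cm^{-1/9}$. ∎

**Proof of Theorem 2.** We start with a selection bound. Let $T_1,\dots,T_N$ be fixed symmetric matrices of operator norm at most $2/a$. Let $\widehat\Sigma$ be the average of $zz^\top$ over $s$ independent $N_k(0,\Sigma)$ vectors, with $\Sigma^{-1}\in\mathcal B$. Diagonalizing the quadratic form gives
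$$
\log E\exp\{t\langle T_j,zz^\top-\Sigma\rangle\}\le Ckt^2,\qquad|t|\le c.
$$
If $T_{\hat\jmath}$ is the candidate nearest to $\widehat\Sigma$, its loss exceeds the smallest loss by at most $4\max_j|\langle T_j,\widehat\Sigma-\Sigma\rangle|$. The exponential maximal inequality then yields
$$
E\|T_{\hat\jmath}-\Sigma\|^2\le\min_j\|T_j-\Sigma\|^2+C\sqrt{\frac{k\log2N}s}+C\frac{\log2N}s.\tag{5.4}
$$

Write $G=\sum_{j\le M}w_jG_j$ with $G_j\in\mathcal G_1$. For each $j$, choose $H_j$ by Theorem 1, and let $T^*\in\mathcal T$ be the rule for this list. Apply (5.4) with $s=1$, conditionally on $\Sigma$ and the first $r-2$ vectors. Bound the minimum by the term of the component that generated $\Sigma$. The risk of $T^*$ is then at most
$$
\sum_jw_jR_{r-2}(H_j,G_j)+C\sqrt{k\log n}\le R_r(G,G)+Ckm^{-1/9}+C\sqrt{k\log n}.\tag{5.5}
$$
Here we used $\sum_jw_jR_r(G_j,G_j)\le R_r(G,G)$.

Up to a term that does not involve $T$, the $i$-th summand in (3.2) is
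$$
\ell_i(T)=\|T\|^2-2z_{ir}^\top Tz_{ir},\qquad T=T(z_{i1},\dots,z_{i,r-1}).
$$
Its mean is the risk of $T$ minus $E\|\Sigma\|^2$. Since $|\ell_i(T)|\le C(k+\|z_{ir}\|^2)$, its subexponential norm is at most $Ck$. Also, $\log|\mathcal T|\le n^{3/4}$. Bernstein's inequality gives
$$
E\max_{T\in\mathcal T}\Big|\frac1n\sum_{i=1}^n\ell_i(T)-E\ell_1(T)\Big|\le Ckn^{-1/8}.
$$

The current unit is independent of the past ones. Together with (5.5), this bounds the regret of $S_n$ by
$$
C\big(km^{-1/9}+\sqrt{k\log n}+kn^{-1/8}\big).
$$
We have $m\ge c/\rho$. Under (3.1), the last two terms are at most $k^{3/5}$ and $k^{7/8}$, while $k\rho^{1/9}\ge k^{44/45}$. ∎

Both lower bounds start from the following prior. Let $1\le\tau\le k^{1/4}$ and $l=\lfloor c_1k/\tau\rfloor$, where $c_1$ is a small constant. Consider the symmetric block-diagonal matrices with $\lfloor k/l\rfloor$ blocks of size $l$ and zeros elsewhere. Identify this space isometrically with $\mathbb R^d$, where
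$$
ck^2/\tau\le d\le k^2.
$$
Let $\mu_0$ be the standard Gaussian law on it, conditioned on the symmetric convex set
$$
\mathcal C=\{\xi:\|\xi\|^2\le d,\ \|\xi\|_{op}\le2\sqrt l\}.
$$
The median of $\chi_d^2$ is less than $d$. So by (5.1), applied to each block, $\mathcal C$ has Gaussian measure at least $1/3$. Put
$$
\Theta=\tfrac12(a+b)I+\sigma\xi,\qquad\sigma=\sqrt{\tau/r}.\tag{5.6}
$$
For small $c_1$, this matrix lies in $\mathcal B$ whenever $\xi\in\mathcal C$. Let $G_0\in\mathcal G_1$ be its law under $\mu_0$. Under this prior, write
$$
\bar\xi=E(\xi\mid X),\qquad V=\operatorname{tr}\operatorname{Cov}(\xi\mid X).
$$

**Lemma 4.** *With constants that do not depend on $\tau$,*
$$
\operatorname{Cov}(\xi\mid X)\preceq\frac C\tau I,\qquad EV\ge\frac{cd}\tau,\qquad E\Big(1-\frac{\|\bar\xi\|^2}d\Big)\le\frac C\tau.
$$

**Proof.** The posterior of $\Theta$ is $cr$-strongly log-concave, so (2.1) and (5.6) give the first bound. The third follows from it, because $E\|\bar\xi\|^2=E\|\xi\|^2-EV$ and $d-E\|\xi\|^2\le3\sqrt{2d}$.

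For the second, let $U=\xi+\tau^{-1/2}\zeta$. Then $\mathsf I(\xi;U)\le\frac d2\log(1+\tau)$. The divergence between the laws of $X$ at two points $\xi,\xi'\in\mathcal C$ is at most
$$
Cr\|\Theta-\Theta'\|^2=C\tau\|\xi-\xi'\|^2.
$$
Take $\xi'$ to be the projection of $U$ onto $\mathcal C$. Since $E\|\xi-\xi'\|^2\le d/\tau$, we get $\mathsf I(\xi;X\mid U)\le Cd$. Hence $\mathsf I(\xi;X)\le\frac d2\log(C\tau)$.

The density of $\mu_0$ is at most $3(2\pi)^{-d/2}\le1$, so $\mathsf h(\xi)\ge0$. The Gaussian law maximizes entropy for a given variance, and therefore
$$
\frac d2\log\frac{2\pi e\,EV}d\ge\mathsf h(\xi\mid X)\ge-\frac d2\log(C\tau).
$$
This is the second bound. ∎

**Proof of Theorem 3.** Let $p$ be the smallest even integer with $p\ge2/\rho+4$. For large $k$,
$$
p\le8/\rho,\qquad p\le k^{1/5},\qquad nk^{2-p/2}\le1.
$$
Use the construction above with $\tau=C_1p$, where $C_1$ is a large constant chosen below. Put $\lambda=1/(6p^3)$.

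*Step 1. A random log-concave prior.* Our priors are the posteriors in a spiked tensor model of the kind studied by Montanari & Richard (2014). Draw $\xi\sim\mu_0$ and set
$$
J=\phi(\xi)+\Gamma,\qquad\phi(\xi)=\lambda\sqrt d\,(\xi/\sqrt d)^{\otimes p},\tag{5.7}
$$
where $\Gamma$ has independent standard normal entries. The conditional law of $\xi$ given $J$ is
$$
\mu_J(d\xi)=Z_J^{-1}L_J(\xi)\,\mu_0(d\xi),\qquad L_J(\xi)=\exp\{\langle J,\phi(\xi)\rangle-\tfrac12\|\phi(\xi)\|^2\}.
$$
The normalizing factor $Z_J$ is the density of $J$ with respect to the law of $\Gamma$. Let $G_J$ be the image of $\mu_J$ under (5.6).

Write $\|J\|_*$ for the supremum of $\langle J,u_1\otimes\dots\otimes u_p\rangle$ over unit vectors. For unit vectors,
$$
\|u_1\otimes\dots\otimes u_p-v_1\otimes\dots\otimes v_p\|^2\le\sum_i\|u_i-v_i\|^2.
$$
The Sudakov–Fernique inequality thus gives $E\|\Gamma\|_*\le p\sqrt d$. Also, $\Pr\{Z_J<k^{-10}\}\le k^{-10}$. By Gaussian concentration, the event
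$$
\mathcal E=\{\|J\|_*\le3p\sqrt d,\ Z_J\ge k^{-10}\}
$$
has probability at least $1-2k^{-10}$.

On $\mathcal E$, and for $\|\xi\|\le\sqrt d$, the Hessian of $\langle J,\phi(\xi)\rangle$ has operator norm at most $\lambda p^2\|J\|_*/\sqrt d\le1/2$. The function $\|\phi(\xi)\|^2$ is convex. Hence $\mu_J$ is $\frac12$-strongly log-concave, and $G_J\in\mathcal G_1$. Since $p$ is even, $\mu_J$ is symmetric about zero.

We take the unknown prior to be $G_J$, with $J$ drawn from (5.7) and conditioned on $\mathcal E$.

*Step 2. The past reveals little.* Given $J$, draw $\xi_1,\xi_2,\dots$ independently from $\mu_J$. Let $Q_N$ be the unconditional law of the first $N$ draws. Integrating over $J$, and using $Z_J\ge k^{-10}$ on $\mathcal E$, gives
$$
\frac{dQ_N}{d\mu_0^{\otimes N}}\le2k^{10N}E_\Gamma\prod_{i\le N}L_\Gamma(\xi_i)=2k^{10N}\exp\Big\{\lambda^2d\sum_{i<j}\Big(\frac{\langle\xi_i,\xi_j\rangle}d\Big)^p\Big\}.
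$$
Given $J$ and $\xi_j$, the variable $\langle\xi_i,\xi_j\rangle/d$ has mean zero. By (2.1), its $p$-th moment is at most $(Cp/d)^{p/2}\le k^{-p/2}$. Consequently,
$$
D(Q_{2n}\|\mu_0^{\otimes2n})\le\log2+20n\log k+2n^2k^{2-p/2}\le Cn\log k.
$$

By the chain rule, the left side equals $\sum_{i=0}^{2n-1}\delta_i$. Here $\delta_i$ is the expected divergence from $\mu_0$ of the law of $\xi_{i+1}$ given $\xi_1,\dots,\xi_i$. Exchangeability and convexity show that $\delta_i$ is nondecreasing. Hence $\delta_n\le C\log k$. In other words, the law $\overline G$ of $\Theta_{n+1}$ given $\xi_1,\dots,\xi_n$ satisfies
$$
E\,D(\overline G\|G_0)\le C\log k.\tag{5.8}
$$

Revealing $\xi_1,\dots,\xi_n$ can only help the statistician. With this information, the best predictor of $S_{G_J}(X_{n+1})$ is its conditional mean, which is $S_{\overline G}(X_{n+1})$. By (2.4) and (5.8), $E\|S_{\overline G}-S_{G_0}\|^2\le Cr^{-1}\log k$. Thus, with all rules evaluated at $X_{n+1}$,
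$$
\Delta_n(\mathcal G_1)\ge E\|S_{\overline G}-S_{G_J}\|^2\ge\tfrac12E\|S_{G_J}-S_{G_0}\|^2-\frac{C\log k}r.\tag{5.9}
$$

*Step 3. Knowing the prior helps.* We bound the last expectation without conditioning on $\mathcal E$. This changes it by $O(k^{-9})$. We may then generate $\xi\sim\mu_0$ first, and $X$ and $J$ independently given $\xi$. In this model,
$$
S_{G_0}(X)=E(\Sigma\mid X),\qquad S_{G_J}(X)=E(\Sigma\mid X,J).
$$
Put
$$
u=\bar\xi/\sqrt d,\qquad\omega=\langle\xi,u\rangle/\sqrt d,\qquad\bar\omega=E(\omega\mid X)=\|u\|^2.
$$
Then $u$ is a function of $X$, $\|u\|\le1$ and $|\omega|\le1$.

Contract $J$ with $u$ in its first $p-1$ indices. The result is a function of $(X,J)$ of the form
$$
v=\lambda\omega^{p-1}\xi+w.
$$
Given $(\xi,X)$, the vector $w$ is centered Gaussian with covariance at most $I$. Hence $E\|v\|^2\le2d$, and
$$
E\langle S_{G_0}-S_{G_J},v\rangle=E\langle S_{G_0}-\Sigma,v\rangle=\lambda E\big[\omega^{p-1}\langle S_{G_0}-\Sigma,\xi\rangle\big].\tag{5.10}
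$$

We first replace $\omega$ by $\bar\omega$. Lemma 4 gives
$$
E(\omega-\bar\omega)^2\le\frac C{\tau d},\qquad E\|S_{G_0}-\Sigma\|^2\le\frac{C\sigma^2d}\tau.
$$
Since $\|\xi\|\le\sqrt d$, the replacement changes the last expectation in (5.10) by at most $C\sigma p\sqrt d/\tau$. This is $o(\sigma d/\tau)$.

For $\Theta,\Theta'\in\mathcal B$ we have
$$
\langle\Sigma'-\Sigma,\Theta-\Theta'\rangle=\operatorname{tr}\big[\Sigma(\Theta-\Theta')\Sigma'(\Theta-\Theta')\big]\ge b^{-2}\|\Theta-\Theta'\|^2.
$$
Applied to two independent posterior draws, this gives
$$
E\big(\langle S_{G_0}-\Sigma,\xi\rangle\mid X\big)\ge b^{-2}\sigma V.
$$
By Lemma 4 again, for $C_1$ large enough,
$$
E(\bar\omega^{p-1}V)\ge EV-\frac{Cd}\tau\,p\,E(1-\bar\omega)\ge\frac d\tau\Big(c-\frac C{C_1}\Big)\ge\frac{cd}{2\tau}.
$$

So (5.10) is at least $c\lambda\sigma d/\tau$. The Cauchy–Schwarz inequality yields
$$
E\|S_{G_J}-S_{G_0}\|^2\ge\frac{c\lambda^2\sigma^2d}{\tau^2}=\frac{c\lambda^2d}{r\tau}\ge ckp^{-8}.
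$$
Since $kp^{-8}\ge k^{-3/5}$, both the $O(k^{-9})$ error and the last term of (5.9) are negligible. As $p\le8/\rho$, this proves (3.3).

*Step 4. The marginal law.* Define
$$
\mathcal A_J=\{X:\langle J,u(X)^{\otimes p}\rangle>\lambda\sqrt d/4\}.
$$
The statistic here equals $\lambda\sqrt d\,\omega^p$ plus a conditionally centered normal variable of variance at most one. Note that $\lambda^2d\ge ck^2p^{-7}\ge ck^{3/5}$.

In the model of Step 3, Lemma 4 gives $E(1-\omega^p)\le pE(1-\bar\omega)\le1/20$ for large $C_1$. Thus $\omega^p\ge1/2$ with probability at least $0.9$, and
$$
E\,P_{G_J}(\mathcal A_J)\ge0.9-o(1).
$$
Now suppose that $X\sim P_{G_0}$ is independent of $(\xi,J)$. By (2.1) and the symmetry of $\mu_0$, $\Pr\{|\omega|>1/2\}\le2e^{-d/8}$. Hence
$$
E\,P_{G_0}(\mathcal A_J)\le2e^{-d/8}+e^{-c\lambda^2d}.
$$
After conditioning on $\mathcal E$, the first bound remains valid, and the second expectation is at most $e^{-\sqrt k}$.

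Return to the model of Step 2. Let $J'$ be a conditionally independent copy of $J$ given $\xi_1,\dots,\xi_n$. Then
$$
E\,P_{G_{J'}}(\mathcal A_J)=E\,P_{\overline G}(\mathcal A_J).
$$
Compare the two joint laws of $(\xi_1,\dots,\xi_n,J,X)$ in which $X$ is drawn from $P_{\overline G}$ and from $P_{G_0}$. By (5.8), their divergence is at most $C\log k$. The inequality $P(A)\log(1/Q(A))\le D(P\|Q)+\log2$ then gives
$$
E\,P_{G_{J'}}(\mathcal A_J)\le Ck^{-1/2}\log k.
$$

Therefore $E\,\mathrm{TV}(P_{G_J},P_{G_{J'}})\ge0.9-o(1)$. An estimator based on the past has the same expected distance from each of these two laws. The triangle inequality proves (3.4). ∎

**Proof of Theorem 4.** Take $G_0$ with $\tau=1$. Inversion is bi-Lipschitz on $\mathcal B$, so Lemma 4 gives
$$
R_r(G_0,G_0)\ge c\sigma^2d\ge c_2k.
$$
Draw $2n$ matrices independently from $G_0$, and let $G$ be uniform on them.

With probability at least $1/2$, the atom used by the current unit has not been used by any past unit. On that event it has law $G_0$ and is independent of the past. So every EB estimator has average risk at least $c_2k/2$.

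A statistician who knows $G$ can choose, among the inverses of its atoms, the one nearest to $X_{n+1}/r$. By (5.4) with $s=r$, the Bayes risk under $G$ is at most
$$
C\sqrt{\frac{k\log4n}r}+C\frac{\log4n}r.
$$
This is at most $c_2k/4$ when $\log n\le ck^2$ and $c$ is small. The average regret is then at least $c_2k/4$. ∎
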